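\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Distributed Estimation and Non-Signaling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $n$ nodes that each send one message about a sample $X_i\sim P_\theta$, $\theta\in[-1,1]^d$, using $B$ nats in total. The nodes may be coordinated by an arbitrary non-signaling correlation. We show that if the estimator sees only the messages and the score is sub-Gaussian with parameter $N$, then the minimax squared error is at least $d^3/(NB+4\pi d)^2$. The quadratic dependence on $B$ and its preconstant are both tight: for unit-variance Gaussian mean estimation with $B=dR$ and $d\to\infty$, the risk per coordinate is $(1+o(1))(1/n+1/R^2)$ as $n,R\to\infty$. We then show that if the estimator also takes part in the correlation, cut-set bounds are the only constraints, up to $\log(n+2)$ nats per node. In that model we obtain the single-letter rate region of general multiterminal source coding and a closed-form sum rate for the symmetric Gaussian CEO problem. We also estimate a Gaussian mean within a factor three of the sample mean's risk using $O((n+d)\log n)$ nats, where classical protocols need $\Omega(nd)$.
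\end{abstract}

\section{Introduction}

In this work, we study $n$ nodes that describe independent samples from $P_\theta$, $\theta\in[-1,1]^d$, to an estimator using $B$ nats in total. We ask how much of the cost of keeping the samples apart is forced by causality alone. Barnes and \"Ozg\"ur \cite{BO} showed that when the score is sub-Gaussian with parameter $N$, each nat of information about a sample adds at most $2N^2$ to the trace of the Fisher information. They also showed that the same constant governs the transcript of a blackboard protocol. By the van Trees inequality, the minimax risk is then at least
\begin{equation}\label{eq:classical}
\frac{d^2}{2N^2B+\pi^2d}\;.
\end{equation}
The score of the pooled data has parameter $\sqrt nN$, so the corresponding Fisher information bound for a single encoder is $n$ times larger. This loss is also the subject of the lower bounds in \cite{ZDJW,GMN,BGMNW,BHO}, and of the slow decay of distortion in the CEO problem \cite{VB,Oohama}.

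The proof of \eqref{eq:classical} uses the fact that the probability of a transcript factors across the nodes. It does not apply if the channel noises are correlated, or if the nodes measure a shared entangled state. A weaker property survives in both cases: the input of one node does not affect the joint law of the other nodes' outputs. Correlations with this property are called non-signaling \cite{PR}. We find that their power depends on whether the estimator takes part in them.

In our first result, the nodes speak once and the estimator sees only their messages. We prove that \eqref{eq:classical} is replaced by a bound that is quadratic in $B$. We match it, including the preconstant, for Gaussian mean estimation in high dimensions. Attaining the order of the centralized risk then costs on the order of $d\sqrt n$ nats rather than $dn$. In our second result, the estimator takes part in the correlation, and we prove that the cut-set bounds become achievable. For Gaussian mean estimation the cost drops to $O((n+d)\log n)$. More generally, multiterminal source coding, which is a long-standing open problem for classical codes \cite{Berger}, has a single-letter solution in this model.

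Non-signaling codes are the linear programming relaxation behind the point-to-point meta-converse \cite{Matthews}, and related relaxations give converses for Slepian--Wolf coding \cite{JK}. They have been studied for multiple access and broadcast channels in \cite{FF,YJ}. The closest result to our second one is the exact cost of simulating a channel with a single sender \cite{CLMW}. It is also known that any function with $L$ output bits can be computed with $L$ bits from each node \cite{vanDam,BP}. This costs $nL$ in total, which saves nothing for a $d$-dimensional estimate. Entanglement was used to estimate a scalar mean with one bit per node in \cite{Grover}, and to improve distributed sensing in \cite{ZZS}. Our lower bounds apply in particular to entangled nodes with a classical estimator. Our protocols use general non-signaling correlations, and we do not claim that they are physically realizable. They show that no argument valid for all non-signaling codes can recover the classical bounds.

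\section{Preliminaries}

Let $\Theta=[-1,1]^d$, and let $P_\theta$ have density $p_\theta$ and score $S_\theta(x)=\nabla_\theta\log p_\theta(x)$. In Section \ref{sec:bound} we assume the following.
\begin{itemize}
\item[(i)] For almost all $x$, the map $\theta\mapsto\sqrt{p_\theta(x)}$ is continuously differentiable.
\item[(ii)] For each $\theta$, the score is sub-Gaussian with parameter $N$ under $P_\theta$.
\end{itemize}
Here a vector $\zeta$ is sub-Gaussian with parameter $N$ if $\E e^{\langle u,\zeta\rangle}\le e^{N^2\|u\|^2/2}$ for all $u$. This implies $\E\zeta=0$. Logarithms are natural. Given $\theta$, the samples $X=(X_1,\ldots,X_n)$ are i.i.d.\ from $P_\theta$. We write $X_A=(X_i)_{i\in A}$ and $X_{-i}=X_{[n]\setminus\{i\}}$, and $\bar X$ for the sample mean.

A channel from $(x_1,\ldots,x_n)$ to $(Y_1,\ldots,Y_n)$ is \emph{non-signaling} if, for each $i$, the law of $Y_{-i}$ does not depend on $x_i$. We also call such a channel a \emph{box}. Local processing of inputs and outputs preserves the property, as does running independent boxes side by side. We use two kinds of one-round protocols. In both, node $i$ puts $X_i$ into a box and sends its output $Y_i\in[K_i]$, and the cost is $B=\sum_i\log K_i$.
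\begin{itemize}
\item In a \emph{node-assisted} protocol, the estimate is a function of $Y=(Y_1,\ldots,Y_n)$. The box and the estimator may depend on public randomness.
\item In a \emph{fully assisted} protocol, the estimator is party $n+1$ of the box. It puts in the messages it has received and gets an output $U$.
\end{itemize}

We recall two facts. First, if $\zeta$ is sub-Gaussian with parameter $N$ and $V$ is any random variable, then
\begin{equation}\label{eq:BO}
\E\|\E[\zeta|V]\|^2\le 2N^2I(\zeta;V)\;.
\end{equation}
When $\zeta$ is the score, the left side is the trace of the Fisher information, and this is Theorem 1 of \cite{BO}. To see it in general, note that the Donsker--Varadhan inequality gives
$$\langle u,\E[\zeta|V=v]\rangle-\tfrac12N^2\|u\|^2\le\mathsf{KL}(P_{\zeta|V=v}\|P_\zeta)\;,$$
then optimize over $u$ and average over $v$.

Second, let $T\in\mathbb R^d$ have a finite second moment, and let $Z_t=tT+G_t$, where $G$ is a standard Brownian motion independent of $(T,V)$. The I-MMSE relation \cite{GSV} states that
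\begin{equation}\label{eq:immse}
I(T;Z_t|V)=\frac12\int_0^t\E\|T-\E[T|V,Z_s]\|^2\,ds\;.
\end{equation}

Our lower bounds use the prior $\lambda(\theta)=\prod_j\cos^2(\pi\theta_j/2)$. It vanishes on the boundary of $\Theta$ and satisfies $\E\|\nabla\log\lambda(\theta)\|^2=\pi^2d$.

\section{Information Bound}\label{sec:bound}

This section contains our main inequality, which holds for arbitrary output spaces.

\begin{thm}\label{thm1}
Assume (i) and (ii). Let $\theta\sim\lambda$, let $Y$ be the output of a non-signaling channel with input $X$, and set
$$\mathcal I=\sum_{i=1}^nI(X;Y_i|Y_{-i})\;.$$
Then every estimator satisfies
$$\E\|\hat\theta(Y)-\theta\|^2\ge\frac{d^3}{(N\mathcal I+4\pi d)^2}\;.$$
\end{thm}

Note that $\mathcal I\le B$ when $Y_i\in[K_i]$. Similarly, if each node's output passes through its own independent noisy channel, then $\mathcal I$ is at most the sum of the capacities. The bound does not depend on $n$.

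The reason for the square is that a message has two jobs. It carries information about its own sample, and it unlocks information about $\theta$ held in the other messages. We show that the precision of the estimator is limited by the product of these two amounts. The proof combines the integration by parts behind the van Trees inequality \cite{GL} with a leave-one-out comparison like that of the score attack \cite{CWZ}.

\begin{proof}
Define
$$\alpha_i=I(X_i;Y|\theta)\;,\qquad\beta_i=I(\theta;Y_i|Y_{-i})\;,$$
and let $\alpha$ and $\beta$ be their sums over $i$. Since the channel is non-signaling, $X_i$ and $Y_{-i}$ are independent given $\theta$. Hence
$$\alpha_i+\beta_i=I(\theta,X_i;Y_i|Y_{-i})\le I(X;Y_i|Y_{-i})\;,$$
and so $\alpha+\beta\le\mathcal I$.

We give the estimator the side information $Z_t=t\theta+G_t$. For fixed $t$, let
$$g=\E[\theta|Y,Z_t]\;,\qquad g_i=\E[\theta|Y_{-i},Z_t]\;,$$
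and set $m(t)=\E\|\theta-g\|^2$ and $\delta_i(t)=\E\|g-g_i\|^2$. Then $\E\|\theta-g_i\|^2=m(t)+\delta_i(t)$. By \eqref{eq:immse} and the chain rule, for every $t_1>0$,
\begin{align}
\frac12\int_0^{t_1}\delta_i(t)\,dt&=I(\theta;Z_{t_1}|Y_{-i})-I(\theta;Z_{t_1}|Y)\nonumber\\
&=I(Z_{t_1};Y_i|Y_{-i})\le\beta_i\;.\label{eq:beta}
\end{align}

Next, the gradient in $\theta$ of the log density of $(\theta,X,Z_t)$ is
$$\Lambda=\nabla\log\lambda(\theta)+\sum_iS_\theta(X_i)+(Z_t-t\theta)\;.$$
Integrating by parts in $\theta$ gives $\E[\Lambda|X,Z_t]=0$ and $\E\langle\theta,\Lambda\rangle=-d$. Since $Y$ is generated from $X$ alone, it follows that $\E\langle g-\theta,\Lambda\rangle=d$. The error $g-\theta$ is orthogonal to both $Z_t$ and $g$, so
$$\E\langle g-\theta,Z_t-t\theta\rangle=tm(t)\;.$$
The prior term contributes at most $\pi\sqrt{dm(t)}$ by the Cauchy--Schwarz inequality. Finally, $X_i$ is independent of $(Y_{-i},Z_t)$ given $\theta$, so $\E\langle g_i-\theta,S_\theta(X_i)\rangle=0$. Together these give
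\begin{equation}\label{eq:corr}
\sum_i\E\langle g-g_i,S_\theta(X_i)\rangle\ge\psi(t)\;,
\end{equation}
where $\psi(t)=d-tm(t)-\pi\sqrt{dm(t)}$.

In \eqref{eq:corr} we may replace $S_\theta(X_i)$ by its conditional mean given $(\theta,Y,Z_t)$, which equals $\E[S_\theta(X_i)|\theta,Y]$. Applying \eqref{eq:BO} for each $\theta$ shows that this vector has second moment at most $2N^2\alpha_i$. The Cauchy--Schwarz inequality then gives $\psi(t)_+^2\le2N^2\alpha\sum_i\delta_i(t)$. By \eqref{eq:beta},
\begin{equation}\label{eq:upper}
\int_0^{t_1}\psi(t)_+^2\,dt\le4N^2\alpha\beta\le N^2(\alpha+\beta)^2\;.
\end{equation}

It remains to bound the integral from below. Suppose that $\E\|\hat\theta-\theta\|^2\le dD$ with $D>0$, and put $s=1+tD$. The estimator $(\hat\theta+DZ_t)/s$ shows that $m(t)\le dD/s$. Hence
$$\psi(t)\ge d\left(\frac1s-\pi\sqrt{\frac Ds}\right).$$
Using $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, we get
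\begin{equation}\label{eq:lower}
\int_0^{t_1}\psi(t)_+^2\,dt\ge\frac{d^2}{D}\left(1-\frac1{1+t_1D}-4\pi\sqrt D\right).
\end{equation}
Let $t_1\to\infty$ and write $v=d/\sqrt D$. Then \eqref{eq:upper} and \eqref{eq:lower} give $v(v-4\pi d)\le N^2\mathcal I^2$, so $v\le N\mathcal I+4\pi d$. The result follows because $dD=d^3/v^2$.
\end{proof}

\section{Distributed Gaussian Mean Estimation}

Applying Theorem \ref{thm1} for each value of the public randomness gives the counterpart of \eqref{eq:classical}.

\begin{cor}\label{cor1}
Under (i) and (ii), every node-assisted protocol of cost $B$ satisfies
$$\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2\ge\frac{d^3}{(NB+4\pi d)^2}\;.$$
\end{cor}

For the rest of this section let $P_\theta=\mathcal N(\theta,I_d)$, so that $N=1$. Let $D(n,d,R)$ be the minimax risk per coordinate over node-assisted protocols of cost at most $dR$. The next theorem determines it to first order. Taking $n\gg R^2$ shows that the coefficient of $B$ in Corollary \ref{cor1} cannot be reduced.

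\begin{thm}\label{thm2}
For each $\varepsilon>0$ there is an $n_0$ such that, whenever $n,R\ge n_0$,
$$1-\varepsilon\le\frac{D(n,d,R)}{1/n+1/R^2}\le1+\varepsilon\;.$$
The lower bound holds for every $d$, and the upper bound holds for all $d\ge d_0(n,R,\varepsilon)$.
\end{thm}

To see where $1/R^2$ comes from, consider parallel Gaussian channels with negatively correlated noise, of the kind produced by the entangled probes in \cite{ZZS}. Put $r=R/n$ and let $W\sim\mathcal N(0,(I_n+r\mathbf 1\mathbf 1^T)^{-1})$. Then
\begin{equation}\label{eq:W}
\begin{gathered}
\E W_i^2<1\;,\qquad\mathsf{Var}(W_i|W_{-i})=\frac1{1+r}\;,\\
\E\Big(\sum_iW_i\Big)^2=\frac n{1+nr}<\frac1r\;.
\end{gathered}
\end{equation}
Suppose that $\E\|X_i\|^2\le dP$, and let $a=\sqrt{r/P}$. Take $Y_i=aX_i+W_i$, with an independent copy of $W$ in each coordinate. This channel is non-signaling, and $\mathcal I\le nd\log(1+r)\le dR$. The estimator $\sum_iY_i/(an)$ has risk at most $d(1/n+P/R^2)$.

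Ordinary correlated noise therefore attains the order of Theorem \ref{thm1}. By \eqref{eq:classical}, no classical code can turn this example into messages of about $dR$ nats when $R$ and $n/R$ are large. We now show that a box can.

\subsection{Proof of the Upper Bound}

\begin{lem}\label{lem1}
Fix $n\ge2$ and $R,P,\delta>0$. For all large $d$ there is a node-assisted protocol of cost at most $dR$ with the following property. Suppose that the estimator alone is given $\theta_0\in\Theta$, and that $\|x_i-\theta_0\|^2\le dP$ for all $i$. Then, for each $\theta\in\Theta$, its output $\tilde\theta$ satisfies
$$\|\tilde\theta-\theta\|^2\le\|\bar x-\theta\|^2+dP/R^2$$
with probability at least $1-\delta$.
\end{lem}

The box will choose the noise vectors so that each node's noisy signal lands in a sparse codebook. The difficulty is to make it exactly non-signaling. We do this with a failure symbol and inclusion--exclusion. Related completions of approximate boxes appear in \cite{LW,HK}.

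\begin{proof}
Let $r$, $a$ and $W$ be as above. Obtain $\tilde W$ by rounding each $W_i$ to the grid $\eta\mathbb Z$ and clipping it symmetrically. Set $H=H(\tilde W_i|\tilde W_{-i})$, which does not depend on $i$. Let $\eta\to0$ with the clipping level growing fast enough. Then the second moments of $\tilde W$ converge to those of $W$, and
\begin{equation}\label{eq:H}
H+\log\eta\to\frac12\log\frac{2\pi e}{1+r}\;.
\end{equation}
Fix $0<\gamma<r-\log(1+r)$, and then fix $\eta$ sufficiently small in terms of $n,R,P,\gamma$. Asymptotic notation below refers to $d\to\infty$.

\emph{Codebooks.} Choose joint types with denominator $d$ that converge to the law of $\tilde W$ and are supported within its support. Let $\mathcal T$ be the set of tuples $w=(w_1,\ldots,w_n)$, $w_i\in(\eta\mathbb Z)^d$, of this type. Let $\mathcal T_A$ be its projection onto $A\subseteq[n]$, with $|\mathcal T_\emptyset|=1$. For $i\notin A$, every $w_A\in\mathcal T_A$ has exactly
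$$|\mathcal T_{A\cup i}|/|\mathcal T_A|\ge e^{d(H-o(1))}$$
extensions $w_i$ to an element of $\mathcal T_{A\cup i}$.

Node $i$ rounds $ax_i$ to a grid point $z_i$, except that it takes $z_i=0$ if $\|x_i\|>(1+\sqrt P)\sqrt d$. There are $e^{O(d)}$ possible values of $z_i$. Using public randomness, draw independent codebooks $C_1,\ldots,C_n$. Each contains every grid point independently with probability $\nu=e^{-d(H-\gamma)}$.

Call the codebooks \emph{good} if, for all $A$, $i\notin A$, $w_A\in\mathcal T_A$ and $z_i$, the number of extensions $w_i$ with $w_i+z_i\in C_i$ is within a factor $1\pm1/d$ of its mean. There are $e^{O(d)}$ such binomial counts, each with mean at least $e^{d(\gamma-o(1))}$. By the Chernoff bound, the codebooks are good with probability $1-o(1)$. If they are not, the box gives every node the failure symbol $\bot$.

\emph{The box.} Fix good codebooks, and choose $\omega\in(0,1)$ with $\omega^n>1-\delta/2$. Define
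$$\rho_A(w_A)=\frac{(\omega/\nu)^{|A|}}{|\mathcal T_A|}$$
if $w_A\in\mathcal T_A$ and $w_i+z_i\in C_i$ for all $i\in A$, and $\rho_A(w_A)=0$ otherwise. This depends on the inputs only through $z_A$. The box gives $w_A$ to the nodes in $A$, and $\bot$ to all others, with probability
\begin{equation}\label{eq:box}
\sum_{A\subseteq F\subseteq[n]}(-1)^{|F\setminus A|}\sum_{w_{F\setminus A}}\rho_F(w_F)\;.
\end{equation}
Goodness says that $\sum_{w_i}\rho_{A\cup i}(w_A,w_i)=\omega(1\pm1/d)\rho_A(w_A)$. Iterating this shows that \eqref{eq:box} equals
$$\rho_A(w_A)\big((1-\omega)^{n-|A|}+O(1/d)\big)$$
uniformly, so it is nonnegative for large $d$.

If we sum \eqref{eq:box} over the output of node $i$, including $\bot$, then all terms with $i\in F$ cancel. What remains is \eqref{eq:box} for the other $n-1$ nodes, which does not involve $z_i$. Repeating this shows that the total mass is $\rho_\emptyset=1$. Thus \eqref{eq:box} is a non-signaling channel. With probability $\omega^n+o(1)$, no node gets $\bot$.

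\emph{Messages.} Node $i$ forms $c_i=w_i+z_i$ and sends its image under a public, uniformly random map into $\lfloor e^{dr}\rfloor$ labels. On $\bot$ it sends any label. The estimator searches for a point $\hat c_i\in C_i$ with the received label in the ball of radius $\sqrt{d(1+r)}$ about $a\theta_0$. It outputs $\tilde\theta=\sum_i\hat c_i/(an)$.

Averaged over the codebooks, any given $w\in\mathcal T$ is output with probability at most $\E\rho_{[n]}(w)\le1/|\mathcal T|$. It is therefore enough to bound bad events for uniform $w\in\mathcal T$. In that case $w_i$ is a random permutation of a bounded sequence with average $o(1)$. For any fixed $v$ with $\|v\|^2=O(d)$, the product $\langle w_i,v\rangle$ has mean $o(d)$ and variance $O(d)$. Hence, with probability $1-o(1)$,
$$\tfrac1d\|c_i-a\theta_0\|^2\le\E\tilde W_i^2+(\sqrt r+\eta/2)^2+o(1)\le1+r$$
for all $i$, and
\begin{align*}
\frac1d\Big\|\frac{\sum_ic_i}{an}-\theta\Big\|^2&\le\frac{\|\bar x-\theta\|^2}d+\frac{\E(\sum_i\tilde W_i)^2}{a^2n^2}+C\eta+o(1)\\
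&\le\frac{\|\bar x-\theta\|^2}d+\frac P{R^2}\;.
\end{align*}
Here $C$ depends only on $n,R,P$, and we used the strict inequalities in \eqref{eq:W}.

Finally, comparing volumes shows that the search ball contains at most
$$L=\big(2\pi e(\sqrt{1+r}+\eta/2)^2/\eta^2\big)^{d/2}$$
grid points. For fixed $w$, consider the event that another point of $C_i$ in the ball has the same label as $c_i$. This event is independent of $\rho_{[n]}(w)$ and has probability at most $\nu L/\lfloor e^{dr}\rfloor$. By \eqref{eq:H}, $\frac1d\log(\nu L)$ tends to $\log(1+r)+\gamma<r$ as $\eta\to0$. For our small $\eta$, decoding errors therefore have probability $o(1)$.
\end{proof}

To prove the upper bound in Theorem \ref{thm2}, run two independent copies of the lemma at the same time. The first has rate $\varepsilon R$, $P=9$ and $\theta_0=0$. Let $\theta_1$ be the projection of its output onto $\Theta$. For large $n$ and $R$, with probability at least $1-\delta-o(1)$,
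$$\|\theta_1-\theta\|^2\le d\big(2/n+9/(\varepsilon R)^2\big)\le d\varepsilon^2$$
and $\|X_i-\theta_1\|\le(1+2\varepsilon)\sqrt d$ for all $i$.

The second copy has rate $(1-\varepsilon)R$, $P=(1+2\varepsilon)^2$ and $\theta_0=\theta_1$. It needs no second round, because only the estimator uses $\theta_0$. We project its output onto $\Theta$, so that the loss never exceeds $4d$. Uniformly in $\theta$, the risk per coordinate is at most
$$\frac1n+\frac{(1+2\varepsilon)^2}{(1-\varepsilon)^2R^2}+8\delta+o(1)\;.$$
Taking $\delta=\varepsilon/n$ and rescaling $\varepsilon$ gives the claim.

\subsection{Proof of the Lower Bound}

Fix the public randomness and let $\theta\sim\lambda$. Write $\xi_i=X_i-\theta$. Integrating by parts in $\theta$ gives $\E[\sum_i\xi_i+\nabla\log\lambda(\theta)|X]=0$. So any square integrable $\phi$ that is independent of $\theta$ given $X$ satisfies
\begin{equation}\label{eq:stein}
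\Big|\E\Big\langle\phi,\sum_i\xi_i\Big\rangle\Big|\le\pi\sqrt{d\,\E\|\phi\|^2}\;.
\end{equation}
Taking $\phi=\hat\theta-\bar X$ bounds the cross term in the risk, and gives
\begin{equation}\label{eq:split}
\E\|\hat\theta-\theta\|^2\ge\Big(1-\frac\pi{\sqrt n}\Big)\Big(\frac dn+\E\|\hat\theta-\bar X\|^2\Big)\;.
\end{equation}

We bound the last term by repeating the proof of Theorem \ref{thm1} with $\bar X$ as the target. Let $Z_t=t\bar X+G_t$, and define $g$, $g_i$, $m$, $\delta_i$ and $\psi$ with $\bar X$ in place of $\theta$. Put $t_1=n^{7/4}$, and let $\mathcal Z=(Z_t)_{t\le t_1}$. In place of the score we use
$$\zeta_i=\xi_i-G_{t_1}/n\;,$$
which is sub-Gaussian with $N^2=1+n^{-1/4}$.

The vector $\zeta_i$ is independent of $(Y_{-i},\mathcal Z)$. Indeed, $(\xi_i,G)$ is independent of $(\theta,X_{-i},Y_{-i})$ because the box is non-signaling. The path $\mathcal Z$ depends on $(\xi_i,G)$ only through $(t\xi_i/n+G_t)_{t\le t_1}$, which is jointly Gaussian with $\zeta_i$ and uncorrelated with it. We can therefore set
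\begin{align*}
\alpha_i&=I(\zeta_i;Y,\mathcal Z)=I(\zeta_i;Y_i|Y_{-i},\mathcal Z)\;,\\
\beta_i&=I(\mathcal Z;Y_i|Y_{-i})\;.
\end{align*}
Then $\alpha_i+\beta_i\le\log K_i$, and \eqref{eq:beta} holds with $\bar X$ in place of $\theta$.

For $t\le t_1$ we have $\E\langle g_i,\zeta_i\rangle=0$ and
$$\E\langle g,G_{t_1}\rangle=\E\langle g-\bar X,Z_t-t\bar X\rangle=tm(t)\;.$$
Also $\E\langle\bar X,\sum_i\xi_i\rangle=d$. Applying \eqref{eq:stein} to $\phi=g-\bar X$ now gives
$$\sum_i\E\langle g-g_i,\zeta_i\rangle\ge\psi(t)\;.$$
We replace $\zeta_i$ by $\E[\zeta_i|Y,\mathcal Z]$ and use \eqref{eq:BO}. This yields \eqref{eq:upper} with $\alpha+\beta\le dR$. Inequality \eqref{eq:lower} holds with
$$D=\max\big\{\tfrac1d\E\|\hat\theta-\bar X\|^2,\;n^{-3/2}\big\}\;,$$
and $t_1D\ge n^{1/4}$. Combining the two,
$$(1+n^{-1/4})R^2\ge\frac{1-n^{-1/4}}D-\frac{4\pi}{\sqrt D}\;.$$
Hence $D\ge(1-o(1))/R^2$ as $n,R\to\infty$, uniformly in $d$. Since $n^{-3/2}=o(1/n)$, substituting into \eqref{eq:split} completes the proof of Theorem \ref{thm2}.

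\section{Relation to Cut-Set Bounds}

We now turn to fully assisted protocols. The output $U$ is no longer a function of the messages, so Theorem \ref{thm1} does not apply. Causality still limits the influence of each set of nodes on $U$ by the length of their messages. The next theorem shows that this is essentially the only limit. For $b_1,\ldots,b_n\ge0$, write $b_A=\sum_{i\in A}b_i$.

\begin{thm}\label{thm3}
(a) Suppose that a fully assisted protocol has $\log K_i\le b_i$. Then for each $A\subseteq[n]$ there is a channel $Q_A$ such that the law of $U$ satisfies
$$P(\cdot|x)\le e^{b_A}Q_A(\cdot|x_{A^c})\quad\text{for all }x\;.$$
In particular, $I(X_A;U|X_{A^c})\le b_A$ for every input law.

(b) Let $q_A(u|x_{A^c})$, $A\subseteq[n]$, be any conditional densities with respect to a common measure. There is a fully assisted protocol with $K_i=\lceil ne^{b_i}\rceil+1$ whose output has density
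$$\min_{A\subseteq[n]}e^{b_A}q_A(u|x_{A^c})\;,$$
with the remaining probability assigned to $\bot$.
\end{thm}

Note that if $q_\emptyset\le e^{b_A}q_A$ for all $A$, then (b) reproduces the channel $q_\emptyset$ exactly, with at most $\log(n+2)$ extra nats per node. In general the output density is at most $q_\emptyset$, and
\begin{equation}\label{eq:fail}
\mathbb P(\bot)\le\sum_{A\ne\emptyset}\mathbb P\left(\frac{q_\emptyset(U|X)}{q_A(U|X_{A^c})}>e^{b_A}\right),
\end{equation}
where $U\sim q_\emptyset(\cdot|X)$ on the right side. Our first application holds in every dimension.

\begin{cor}\label{cor2}
Let $P_\theta=\mathcal N(\theta,I_d)$ and $n\ge2$. There is a fully assisted protocol with $B\le(2d+5n)\log n$ and
$$\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2\le3d/n\;.$$
\end{cor}

\begin{proof}
For $|A|=k<n$, let $q_A$ be the Gaussian density with covariance $I_d/(n-k)$ centered at the average of $x_{A^c}$. Let $q_{[n]}$ be the density of $\mathcal N(0,4I_d)$. We claim that
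$$\E_\theta[q_\emptyset/q_A]\le n^{2dk/n}\quad\text{for }1\le k\le n\;.$$

When $U\sim q_\emptyset(\cdot|X)$, the vectors $X_i-U$ are i.i.d.\ standard normal. For $k<n$, each coordinate therefore contributes a factor $\varrho^{-1}e^{(V^2-V'^2)/2}$ to the ratio, where $V$ and $V'$ are standard normal with correlation $\varrho=\sqrt{1-k/n}$. This factor has mean $\varrho^{-2}=n/(n-k)$. By convexity of its logarithm in $k$, the mean is at most $n^{k/(n-1)}\le n^{2k/n}$. For $k=n$, the factor is at most $2\sqrt ne^{U_j^2/8}$ with $U_j\sim\mathcal N(\theta_j,2/n)$. Its mean is at most $2.74\sqrt n\le n^2$. This proves the claim.

Take $b_i=(2d/n+3)\log n$, so that $\log K_i\le b_i+2\log n$. By \eqref{eq:fail} and Markov's inequality,
$$\mathbb P(\bot)\le\sum_{k\ge1}\binom nkn^{-3k}\le\frac1n\;.$$
Set $\hat\theta=U$, or $\hat\theta=0$ on $\bot$. The risk is at most $2d/n+d/n$.
\end{proof}

By \eqref{eq:classical}, a classical protocol with this risk needs $\Omega(nd)$ nats for large $n$. Even a single encoder needs $\frac d2\log n-O(d)$ nats to describe $\theta$ this accurately, so the cost in Corollary \ref{cor2} has the optimal order when $n=O(d)$.

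The corollary also shows why Corollary \ref{cor1} is restricted to one round. On a blackboard, one node can play the estimator's part in the box. It can then write a rounded copy of the estimate in a second round, using $O(d\log n)$ more nats.

\subsection{Proof of Theorem \ref{thm3}}

For (a), let $Q_A$ be the law of $U$ when the estimator replaces the messages from $A$ by independent uniform guesses. This experiment does not use the outputs of the nodes in $A$, so by the non-signaling property $Q_A$ does not depend on $x_A$. For any measurable set $E$, the probability that all guesses are right and $U\in E$ is $P(E|x)/\prod_{i\in A}K_i$. This gives the first inequality. The second follows from
$$I(X_A;U|X_{A^c})\le\E\,\mathsf{KL}\big(P(\cdot|X)\,\|\,Q_A(\cdot|X_{A^c})\big)\;.$$

For (b), we use uniformly random messages and let the box check whether the estimator enters them correctly. This form of box is standard \cite{CLMW,Matthews,YJ}. The new step is to decide what it outputs when only some of the messages are correct. Define
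\begin{align*}
f_A(u,x)&=\min_{F\supseteq A}e^{b_F}q_F(u|x_{F^c})\;,\\
h_A(u,x)&=\sum_{F\subseteq A}(-1)^{|A\setminus F|}n^{|F|}f_F(u,x)\;.
\end{align*}
The function $f_A$ does not depend on $x_A$, increases with $A$, and has integral at most $e^{b_A}$ over $u$.

Fix $A$, and let $s_k$ be the sum of $n^kf_F$ over the $k$-element subsets $F\subseteq A$. For $1\le k\le|A|$, each $(k-1)$-element subset lies in some $k$-element subset, and each of the latter contains $k\le n$ of the former. Hence $0\le s_{k-1}\le s_k$. Since $h_A=s_{|A|}-s_{|A|-1}+\cdots$, we get
$$0\le h_A\le n^{|A|}f_A\;.$$
The integral of $h_A$ is therefore at most $J_A=\prod_{i\in A}(K_i-1)$. Let $\mu_A(\cdot|x)$ be the probability measure with density $h_A/J_A$ and its remaining mass on $\bot$.

The box gives independent uniform outputs $Y_i\in[K_i]$ to the nodes. On input $(\hat y_1,\ldots,\hat y_n)$, the estimator gets $U\sim\mu_A(\cdot|x)$, where $A=\{i:\hat y_i\ne Y_i\}$.

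The nodes' outputs do not depend on the estimator's input. Now sum over the output of node $i$, and let $A$ be the set of mismatches among the other nodes. Up to a constant factor, the resulting measure on $U$ is $\mu_A+(K_i-1)\mu_{A\cup i}$. It has total mass $K_i$, and away from $\bot$ its density is
$$\frac{h_A+h_{A\cup i}}{J_A}=\frac1{J_A}\sum_{F\subseteq A}(-1)^{|A\setminus F|}n^{|F|+1}f_{F\cup i}\;.$$
Neither depends on $x_i$, so the box is non-signaling. In the protocol there are no mismatches, and the output has density $h_\emptyset=f_\emptyset$, as claimed.

\subsection{Multiterminal Source Coding}

In this subsection $X=(X_1,\ldots,X_n)$ is a single source letter with an arbitrary joint law on standard Borel spaces. Node $i$ sees component $i$ of each of $d$ i.i.d.\ copies of $X$, and the estimator outputs $d$ letters in a standard Borel space. Let $\ell(x,u)$ be a finite vector of nonnegative distortion measures, with $\E\ell(X,u_0)$ finite for some $u_0$.

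Call $(R_1,\ldots,R_n,D)$ \emph{achievable} if, for each $\varepsilon>0$ and all large $d$, some fully assisted protocol has $\log K_i\le d(R_i+\varepsilon)$ and average distortion at most $D+\varepsilon$.

\begin{thm}\label{thm4}
The achievable region is the closure of the set of tuples for which some channel from $X$ to $U$ satisfies $\E\ell(X,U)\le D$ and
\begin{equation}\label{eq:region}
\sum_{i\in A}R_i\ge I(X_A;U|X_{A^c})\quad\text{for all }A\subseteq[n]\;.
\end{equation}
\end{thm}

\begin{proof}
Write ${\bf X}$ and ${\bf U}$ for the blocks, and index their letters by superscripts. By Theorem \ref{thm3}(a), the chain rule, and the independence of the source letters,
\begin{align*}
\sum_{i\in A}\log K_i&\ge I({\bf X}_A;{\bf U}|{\bf X}_{A^c})\\
&\ge\sum_{j=1}^dI(X_A^j;U^j|X_{A^c}^j)\;.
\end{align*}
Each term is convex in the channel from $X^j$ to $U^j$. The average of these $d$ channels therefore proves the converse.

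For achievability, take a channel that satisfies \eqref{eq:region}. Since $I(X;U)<\infty$, the law of $U$ given $X_{A^c}$ has a density with respect to the law of $U$. Let $q_A$ be its $d$-fold product, and apply Theorem \ref{thm3}(b) with $b_i=d(R_i+\varepsilon/2)$. The law of large numbers and \eqref{eq:fail} give $\mathbb P(\bot)\to0$.

The successful outputs contribute at most $\E\ell(X,U)$ to the distortion. On $\bot$ we output $u_0$ in every position. This contributes $o(1)$, because the averages of $\ell(X^j,u_0)$ are uniformly integrable.
\end{proof}

For example, suppose that the $X_i$ are independent given a random parameter $\theta$, and let $U$ be drawn from the posterior of $\theta$ given $X$. Then $(U,X)$ has the same law as $(\theta,X)$. The rates $R_i=I(\theta;X_i|X_1,\ldots,X_{i-1})$ satisfy \eqref{eq:region}, since conditioning on more samples can only reduce these quantities. Thus in any such model, as the block length grows, the estimator can sample from the posterior at sum rate $I(\theta;X)$. A single encoder would need the same rate.

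We conclude with the Gaussian CEO problem. Here $\theta\sim\mathcal N(0,1/\kappa)$, the $X_i$ are i.i.d.\ $\mathcal N(\theta,1)$ given $\theta$, and $\ell(x,u)=\E[(\theta-u)^2|X=x]$. Put $M=n+\kappa$, so that the smallest possible distortion is $1/M$.

\begin{cor}\label{cor3}
For $D=(1+\Delta)/M$ with $0<\Delta<n/\kappa$, the minimum sum rate of fully assisted protocols is
$$\max\left\{\frac12\log\frac n{\kappa\Delta}\,,\;\frac n2\log\Big(1+\frac{1/\Delta-\kappa/n}{M-1}\Big)\right\}.$$
The first term is the rate of a single encoder that sees all the data. It attains the maximum whenever $\Delta\ge1/2$.
\end{cor}

\begin{proof}
Let $T=\sum_iX_i$. Then $\mathsf{Var}(T)=nM/\kappa$ and $\E[\theta|X]=T/M$. So distortion $D$ can be attained from $U$ exactly when $\E\,\mathsf{Var}(T|U)\le M\Delta$.

Put $c=1/\Delta-\kappa/n$. The channel $U^*=T+\mathcal N(0,M/c)$ meets this constraint with equality. For $|A|=k$ we have $\mathsf{Var}(T|X_{A^c})=kM/(M-k)$, and so
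$$I(X_A;U^*|X_{A^c})=\varphi(k):=\frac12\log\Big(1+\frac{ck}{M-k}\Big)\;.$$
Equal rates then achieve the sum rate $\max_kn\varphi(k)/k$. We have $\varphi(0)=0$, and $\varphi''(k)$ has the sign of $(2-c)M+2(c-1)k$. On $[0,M)$ the function $\varphi$ is therefore convex if $c\le2$, and otherwise is first concave and then convex. Hence the maximum is at $k=1$ or $k=n$, and it is at $k=n$ if $c\le2$. These two values are the terms in the statement.

For the converse, take any $U$ that meets the constraint. The cut $A=[n]$ gives $\sum_iR_i\ge I(T;U)\ge\varphi(n)$. For the single-node cuts, let $e=X-\E[X|U]$ and let $\bar e$ be the average of its entries. For any real $t$, the maximum entropy bound and Jensen's inequality show that $\frac1n\sum_ih(X_i|X_{-i},U)$ is at most the entropy of a Gaussian with variance
\begin{align*}
&\frac1n\sum_i\E\Big(e_i+t\sum_{l\ne i}e_l\Big)^2\\
&\quad=\frac{(1-t)^2}n\,\E\|e-\bar e\mathbf 1\|^2+(1-t+tn)^2\,\E\bar e^2\;.
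\end{align*}
Here $\E\|e-\bar e\mathbf 1\|^2\le n-1$ and $\E\bar e^2\le M\Delta/n^2$. When $U=U^*$, the vector $e$ is Gaussian, exchangeable and independent of $U^*$, and all of these inequalities are equalities for the minimizing $t$. Hence
$$\sum_iR_i\ge\sum_iI(X_i;U|X_{-i})\ge n\varphi(1)\;.$$
\end{proof}

As $n\to\infty$ with $D$ fixed, this sum rate tends to $\frac12\log\frac1{\kappa D}$, which is the rate--distortion function of $\theta$ itself. For classical codes the same limit grows like $1/(2D)$ as $D\to0$ \cite{Oohama}.

\end{document}
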